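\documentclass[a4paper,12pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\renewcommand{\P}{\mathbb P}
\newcommand{\dn}{\Delta_n}
\newcommand{\hth}{\widehat\theta_L}
\newcommand{\T}{\mathcal T}

\title{The exact effect of sampling on Lasso estimation of Lipschitz drifts in high-dimensional diffusion processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the Lasso based on the Euler contrast for a $d$-dimensional diffusion observed with step $\dn$ up to time $T$. The drift is a combination of $s$ out of $p$ Lipschitz functions. In the standard scaling, Amorino, Pina and Podolskij bounded the squared error by $s\ln(p)/(dT)+s^3\dn\ln(p)$. We prove that the worst-case squared error of the same estimator, optimally tuned, has the exact order
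\[
\frac{s\ln(ep/s)}{dT}+\min\{s\dn^2,\dn\}.
\]
The upper bound follows from an oracle inequality with leading constant one. Its noise terms are controlled, through time reversal, for every Lipschitz drift and every initial law, without ergodicity or further smoothness. The lower bound holds for all tuning parameters. If the volatility is an arbitrary bounded process, the sampling term becomes $\dn$, and we show that the Lasso is then minimax among all estimators.
\end{abstract}

\tableofcontents

\section{Introduction}

Large systems of stochastic differential equations are used to describe interacting neurons, prices and particles. Their drift typically has too many parameters to be estimated without a structural assumption such as sparsity, and the system is recorded only on a time grid. This paper determines how much accuracy the Lasso loses because of the grid.

Let $W$ be a $d$-dimensional Brownian motion, independent of $X_0$, and let
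\begin{equation}\label{model}
dX_t=-b_0(X_t)\,dt+dW_t .
\end{equation}
The process is observed at $t_i=i\dn$, $0\le i\le n$, and $T=n\dn$. We fit the family
\[
b_\theta=\phi_0+\sum_{j=1}^p\theta_j\phi_j,\qquad\theta\in\Theta,
\]
where the $\phi_j:\R^d\to\R^d$ are known and $\Theta\subseteq\R^p$ is closed and convex. The estimator is
\begin{equation}\label{lasso}
\hth\in\operatorname*{argmin}_{\theta\in\Theta}\Big\{\frac1{T\dn}\sum_{i=1}^n\big|X_{t_i}-X_{t_{i-1}}+\dn b_\theta(X_{t_{i-1}})\big|^2+\lambda\|\theta\|_1\Big\}.
\end{equation}

With a continuous record, sparse drift estimation was developed for the Ornstein--Uhlenbeck (OU) process in \cite{GM,CMP20,DS} and for general drifts in \cite{CMP}. Independent OU paths are treated in \cite{Nak}, and a Dantzig selector for discrete data in \cite{Fuj}. In fixed dimension and for smooth coefficients, sampling conditions such as $n\dn^3\to0$ are classical, and corrected contrasts weaken them \cite{FZ,Yos,Kes}.

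The closest work is that of Amorino, Pina and Podolskij \cite{APP}, whose tuning parameter is our $\dn\lambda$. They prove an oracle inequality for \eqref{lasso} with leading constant $1+\gamma$. They assume that the drift is strongly monotone and that both the $\phi_j$ and the products $\langle\phi_j,\phi_{j'}\rangle$ are Lipschitz. Suppose that $b_0=b_{\theta_0}$ with $\theta_0$ $s$-sparse, and that the Fisher information is of order $d$, which we call the standard scaling. Their bound is then
\begin{equation}\label{old}
\|\hth-\theta_0\|_2^2=O_\P\Big(\frac{s\ln p}{dT}+s^3\dn\ln p\Big),
\end{equation}
so sampling is negligible if $s^2dn\dn^2\to0$. Their Remark 2.5 indicates that It\^o's formula would give $s^2dn\dn^3\to0$ for bounded drifts, and leaves the general case open. Dexheimer and Jeszka \cite{DJ} later obtained a sampling term $d^2\dn^2$ for L\'evy-driven OU processes, using the explicit solution of the equation.

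We improve the main theorem of \cite{APP}, for the same estimator and under weaker assumptions, and we show that the new rate is final.
\begin{itemize}
\item The oracle inequality holds with leading constant one, and \eqref{old} becomes
\begin{equation}\label{new}
\|\hth-\theta_0\|_2^2=O_\P\Big(\frac{s\ln(ep/s)}{dT}+\min\{s\dn^2,\dn\}\Big).
\end{equation}
\item The martingale and discretization errors are controlled for every Lipschitz $b_0$, which need not belong to the model or be ergodic. The condition on products is dropped. For the design condition, a logarithmic Sobolev inequality replaces monotonicity.
\item No choice of $\lambda$ improves \eqref{new} in the worst case, on either side of $s\dn=1$.
\item With an unknown bounded volatility process, the Lasso attains the rate $s\ln(ep/s)/(dT)+\dn$, and no estimator does better.
\end{itemize}

The main difficulty is that a Lipschitz drift moves by $\sqrt{\dn}$ during one step, and It\^o's formula cannot reveal a cancellation because $b_0$ has no second derivative. We use the forward--backward decomposition of Lyons and Zheng \cite{LZ}, in which second derivatives cancel. Moving the test function to the right end of each sampling interval turns the backward part into a martingale. The cost is a realized covariation, which has order $d\dn$. The leading constant one comes from the convexity argument of \cite{KLT}, and the logarithm $\ln(ep/s)$ from an idea of \cite{BLT}.

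Section \ref{s:main} states the results, and Section \ref{s:ci} the concentration inequalities behind them. Section \ref{s:concl} discusses their scope. The proofs are in Section \ref{s:proofs}.

\subsection{Notation}
We write $|\cdot|$ for the Euclidean norm on $\R^d$, $\|\cdot\|_q$ for the $l_q$ norm on $\R^p$, and $\star$ for transposition. A vector is $s$-sparse if it has at most $s$ non-zero entries, where $1\le s\le p$. The restriction of $u$ to an index set $S$ is $u_S$, and
\[
\mathcal C_s=\Big\{u\in\R^p:\ \|u\|_1\le4\max_{|S|\le s}\|u_S\|_1\Big\}.
\]
Put $\Phi u=\sum_{j=1}^pu_j\phi_j$ and $\Delta X_i=X_{t_i}-X_{t_{i-1}}$, and define $\Delta W_i$ likewise. For a vector field $f$, let
\[
\|f\|_n^2=\frac1n\sum_{i=1}^n|f(X_{t_{i-1}})|^2,\qquad
\|f\|_Q^2=\frac1T\sum_{i=1}^n|f(X_{t_i})-f(X_{t_{i-1}})|^2 .
\]
The letter $C$ denotes absolute constants that may change from line to line.

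\subsection{Assumptions}
\begin{assumption}\label{A1}
The drift $b_0$ is $L$-Lipschitz, $\phi_1,\dots,\phi_p$ are $K$-Lipschitz, and $0<L\dn\le1$.
\end{assumption}

The next two assumptions serve only to control the design and the size of the drift along the path.

\begin{assumption}\label{A2}
The process $X$ is stationary with marginal law $\mu$. For some $M\in(0,L]$ and all Lipschitz $g:\R^d\to\R$, we have $\operatorname{Ent}_\mu(g^2)\le M^{-1}\mu(|\nabla g|^2)$.
\end{assumption}

\begin{assumption}\label{A3}
For some $l>0$, the matrix $I=\mu(\Phi^\star\Phi)$ satisfies $u^\star Iu\ge l\|u\|_2^2$ on $\mathcal C_s$.
\end{assumption}

\begin{remark}
These assumptions hold in the setting of \cite{APP}, whose proofs use stationarity and $\dn\to0$. Their cone contains $\mathcal C_s$. Their condition $\langle b_0(x)-b_0(y),x-y\rangle\ge M|x-y|^2$ implies the inequality in Assumption \ref{A2}. Indeed, it makes the solution started at a point a $(2M)^{-1/2}$-Lipschitz function of $W$ in the Cameron--Martin norm, so the Gaussian logarithmic Sobolev inequality transfers to $\mu$ (see also \cite{CG}). Assumption \ref{A2} also covers non-monotone drifts. An example is $b_0(x)=(x^i+2\sin x^i)_{i\le d}$, for which $M$ is independent of $d$ by bounded perturbation and tensorization \cite[Ch.~5]{BGL}.
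\end{remark}

\section{Main results}\label{s:main}

\subsection{Main results for the general linear case}
Let $D_i=\int_{t_{i-1}}^{t_i}(b_0(X_t)-b_0(X_{t_{i-1}}))\,dt$. The martingale error and the discretization error in the direction $f$ are
\[
G(f)=\frac1T\sum_{i=1}^n\langle f(X_{t_{i-1}}),\Delta W_i\rangle,\qquad
A(f)=\frac1T\sum_{i=1}^n\langle f(X_{t_{i-1}}),D_i\rangle .
\]
Fix $0<k\le\sigma$ and $B\ge0$. Put $m=\max\{1,sk^2/\sigma^2\}$ and
\[
\|u\|_*=\|u\|_1+\sqrt m\,\|u\|_2+\frac{\sqrt s}\sigma\|\Phi u\|_n .
\]
Following \cite{APP}, we work with a martingale set, an approximation set and a design set:
\begin{align*}
\T&=\big\{|G(\Phi u)|\le\lambda\|u\|_*/32\ \text{ for all }u\in\R^p\big\},\\
\T'&=\big\{|A(\Phi u)|\le\lambda\|u\|_*/32\ \text{ for all }u\in\R^p\big\},\\
\T''&=\big\{\|\Phi u\|_n\ge k\|u\|_2\ \text{ for all }u\in\mathcal C_s\big\}.
\end{align*}
As no stability is assumed, we also localize on
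\[
\Omega_0=\Big\{\max_{1\le j\le p}\frac1n\sum_{i=0}^n|\phi_j(X_{t_i})|^2\le\sigma^2,\quad\frac1T\int_0^T|b_0(X_t)|^2dt\le B^2\Big\}.
\]

\begin{theorem}\label{oracle}
Let $\lambda>0$. On $\Omega_0\cap\T\cap\T'\cap\T''$, every $s$-sparse $\theta\in\Theta$ satisfies
\[
\|b_{\hth}-b_0\|_n^2\le\|b_\theta-b_0\|_n^2+\frac{2\lambda^2s}{k^2}.
\]
If $b_0=b_{\theta_0}$ for an $s$-sparse $\theta_0\in\Theta$, then on the same event
\[
\|\hth-\theta_0\|_2\le\frac{2\lambda\sqrt s}{k^2},\qquad\|\hth-\theta_0\|_1\le\frac{3\lambda s}{k^2}.
\]
\end{theorem}

The strength of this inequality depends on how small $\lambda$ may be. For $\epsilon\in(0,1/2)$, set
\[
\zeta=\sigma\sqrt{\frac2T\ln\frac{4p}{m\epsilon}},\qquad d_*=d+\ln(1/\epsilon)+\dn B^2 .
\]
Let $\varkappa=L$ if $X$ is stationary, and $\varkappa=L+\ln(en)/T$ otherwise. With a sufficiently large absolute constant $C_0$, define
\begin{gather*}
\lambda_1=C_0\zeta,\qquad\lambda_2=\min\{\lambda_{2,1},\lambda_{2,2}\},\\
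\lambda_{2,1}=C_0L\dn\Big(Kd_*+\frac\sigma{\sqrt s}\big(B+\sqrt{\varkappa d_*}\big)\Big),\qquad
\lambda_{2,2}=C_0L\sigma\sqrt{\frac{d_*\dn}s}.
\end{gather*}

\begin{theorem}\label{prob}
Let Assumption \ref{A1} hold.
\begin{itemize}
\item[(i)] For every initial law, every $T$ and every $\lambda\ge\max\{\lambda_1,\lambda_2\}$,
\[
\P\big(\Omega_0\setminus(\T\cap\T')\big)\le\epsilon .
\]
\item[(ii)] Replace $W$, in \eqref{model} and in $G$, by $\int_0^\cdot\Sigma_t\,dW_t$, where $\Sigma$ is any predictable matrix process with $\|\Sigma_t\|_{\rm op}\le1$. Then the same bound holds for $\lambda\ge\max\{\lambda_1,\lambda_{2,2}\}$.
\item[(iii)] In the model \eqref{model}, let Assumptions \ref{A2} and \ref{A3} also hold. Take $k^2=l/2$, $\sigma^2=4\max\{I_{11},\dots,I_{pp},K^2/M\}$ and $B^2=C_0L^2(d+\ln(1/\epsilon))/M$. Then $\P(\Omega_0\cap\T'')\ge1-\epsilon$ whenever
\[
T\ge T_1:=C_0\frac{s^2K^2\sigma^2}{M^2l^2}\ln\frac{2p}\epsilon .
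\]
\end{itemize}
\end{theorem}

The resulting rates, for additive noise and for general volatility, are
\[
\mathfrak r=\frac{s\ln(ep/s)}{lT}+\min\Big\{\frac{sd^2\dn^2}{l^2},\frac{d\dn}l\Big\},\qquad
\mathfrak r'=\frac{s\ln(ep/s)}{lT}+\frac{d\dn}l .
\]

\begin{corollary}\label{rate}
In the setting of Theorem \ref{prob}(iii), let $b_0=b_{\theta_0}$ with $\theta_0\in\Theta$ $s$-sparse, let $T\ge T_1$, and take $\lambda=\max\{\lambda_1,\lambda_2\}$. With probability at least $1-2\epsilon$,
\[
\|\hth-\theta_0\|_2^2\le C'\mathfrak r,\qquad\|\hth-\theta_0\|_1^2\le C's\,\mathfrak r,
\]
where $C'$ depends only on $\epsilon$ and on upper bounds for $K$, $L$, $1/M$, $\sigma^2/l$ and $l/d$.
\end{corollary}
\begin{proof}
Up to such constants, $m\gtrsim s$, $B^2\lesssim d$ and $d_*\lesssim d$. Hence $\lambda_1^2\lesssim l\ln(ep/s)/T$, $\lambda_{2,1}\lesssim d\dn$ and $\lambda_{2,2}^2\lesssim ld\dn/s$. Now apply Theorems \ref{oracle} and \ref{prob}.
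\end{proof}

\begin{remark}
For $l\asymp d$ this is \eqref{new}. The sampling term is then dominated by the stochastic term as soon as
\begin{equation}\label{threshold}
dn\dn^3=O(\ln(ep/s))\qquad\text{or}\qquad dn\dn^2=O(s\ln(ep/s)).
\end{equation}
In our normalization, \cite{APP} requires $\lambda\gtrsim sd\sqrt{\dn\ln p}$, where the factor $s$ serves as a bound on $L$. Even with $L$ in place of that factor, $\lambda_{2,2}$ is smaller by $\sqrt{s\ln p}$. For fixed $s$, the regime of \cite{APP}, $\lambda_{2,1}$ is smaller by $\sqrt{\ln(p)/\dn}$. If $s$ is unknown, one may compute $\lambda_1$ and $\lambda_{2,1}$ with $s=m=1$. This gives the rate $s\ln(p)/(dT)+s\dn^2$.
\end{remark}

\subsection{Optimality of the rates}
We call a model, possibly with a volatility as in Theorem \ref{prob}(ii), \emph{regular} if:
\begin{itemize}
\item $\Theta=\R^p$ and $b_0=b_{\theta_0}$ with $\theta_0$ $s$-sparse;
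\item Assumption \ref{A1} holds with $K=1$ and $L=3$, and $\E|b_0(X_t)|^2\le5d$ for all $t$;
\item $\Phi(x)^\star\Phi(x)$ does not depend on $x$, its diagonal entries are at most $5l$, and $|\Phi u|^2\ge l\|u\|_2^2$ on $\mathcal C_s$.
\end{itemize}
For such models take $k^2=l$, $\sigma^2=10l$ and $B^2=5d/\epsilon$. Then $\T''$ is certain, and $\P(\Omega_0)\ge1-\epsilon$ by Markov's inequality. For $l\le d$ and every $T$, the squared error of the Lasso is therefore $O_\P(\mathfrak r')$. It is $O_\P(\mathfrak r)$ in stationary models with additive noise. Both orders are exact.

\begin{theorem}\label{lower}
There is an absolute constant $c>0$ with the following property. Let $2\le s\le p/4$, $s\ln(ep/s)\le cd$, $1\le l\le d$, $d\dn\le cl$ and $T\ge1$.
\begin{itemize}
\item[(a)] There are $\phi_0,\dots,\phi_p$ such that, for every choice of $\lambda>0$, possibly data-dependent, some $\theta_0$ gives
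\[
\P\big(\|\hth-\theta_0\|_2^2\ge c\,\mathfrak r\big)\ge c .
\]
The corresponding model \eqref{model} is regular and stationary, and $b_0$ is strongly monotone with $M=1$.
\item[(b)] There are $\phi_0,\dots,\phi_p$ such that, for every estimator $\widetilde\theta$ based on $(X_{t_i})_{i\le n}$, some $\theta_0$ and some volatility $\Sigma$ give
\[
\P\big(\|\widetilde\theta-\theta_0\|_2^2\ge c\,\mathfrak r'\big)\ge c .
\]
The corresponding model is regular, and the singular values of $\Sigma_t$ lie in $[1/4,1]$.
\end{itemize}
\end{theorem}

In this range of parameters, (a) shows that \eqref{threshold} is also necessary for the Lasso to attain the rate $s\ln(ep/s)/(dT)$ in the worst case. By (b), the term $\lambda_{2,1}$ has no analogue for general volatility.

\subsection{Main results for the OU case}
Let $b_0(x)=A_0x$ and let $X$ be stationary with covariance matrix $C_\infty$. Use $\phi_0=0$ and the $p=d^2$ functions $\phi_{ij}(x)=x^je_i$, and write $\widehat A_L$ for \eqref{lasso}. As in \cite{APP}, assume that $A_0=P_0\operatorname{diag}(\tau_1,\dots,\tau_d)P_0^{-1}$ with $\operatorname{Re}\tau_i\ge\mathfrak m>0$. Put $\mathfrak p_0=\|P_0\|_{\rm op}\|P_0^{-1}\|_{\rm op}$ and $L=\|A_0\|_{\rm op}$. Let $\mathfrak l_{\min}$ and $\mathfrak l_{\max}$ be the extreme eigenvalues of $C_\infty$.

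\begin{corollary}\label{ou}
Let $A_0\in\Theta$ be $s$-sparse and $L\dn\le1$. There are $C',C''$, depending only on $\epsilon,L,\mathfrak m,\mathfrak p_0,\mathfrak l_{\min},\mathfrak l_{\max}$, such that for $T\ge C'd$ and $\lambda^2=C'(\ln(ed^2/s)/T+d\dn^2/s)$,
\[
\P\Big(\|\widehat A_L-A_0\|_F^2\le C''\Big(\frac{s\ln(ed^2/s)}T+d\dn^2\Big)\Big)\ge1-\epsilon .
\]
\end{corollary}

The sampling term is $sd^4\dn\ln d$ in \cite{APP}. In \cite{DJ}, which also allows jumps, it is $\|A_0\|_F^4\dn^2\asymp d^2\dn^2$.

\section{The concentration inequalities}\label{s:ci}
We say that a statement \emph{holds at level $\epsilon$} if it fails on a subset of $\Omega_0$ of probability at most $\epsilon$.

\subsection{Concentration inequalities for the noise terms}
\begin{proposition}\label{mart}
Let $Z_1,\dots,Z_p$ be terminal values of continuous local martingales started at zero, with quadratic variations at most $a^2\sigma^2/T$ on $\Omega_0$. At level $\epsilon$,
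\[
|\langle Z,u\rangle|\le a\zeta\big(\|u\|_1+\sqrt m\|u\|_2\big)\quad\text{for all }u\in\R^p .
\]
\end{proposition}

The next bound is the central estimate of the paper. It requires no regularity of the $\phi_j$: their roughness enters only through the observed quantity $\|\Phi u\|_Q$.

\begin{proposition}\label{disc}
In the model \eqref{model}, let $b_0$ be $L$-Lipschitz and the $\phi_j$ measurable. At level $\epsilon$, for all $u\in\R^p$,
\[
|A(\Phi u)|\le CL\dn\Big\{\zeta\big(\|u\|_1+\sqrt m\|u\|_2\big)+\sqrt{d_*}\,\|\Phi u\|_Q+\big(B+\sqrt{\varkappa d_*}\big)\|\Phi u\|_n\Big\}.
\]
\end{proposition}

\subsection{Concentration inequality for the design}
\begin{proposition}\label{gram}
Let Assumptions \ref{A1} and \ref{A2} hold, let $h:\R^d\to\R$ be $\kappa$-Lipschitz, and let $x>0$. With probability at least $1-4e^{-x}$,
\[
\Big|\frac1n\sum_{i=0}^{n-1}h^2(X_{t_i})-\mu(h^2)\Big|\le C\Big(\sqrt{\mu(h^2)}+\frac\kappa{\sqrt M}\Big)\frac\kappa M\sqrt{\frac xT}+C\frac{\kappa^2x}{M^2T}.
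\]
\end{proposition}

\section{Conclusions and outlook}\label{s:concl}
For Lipschitz drifts in the standard scaling, sampling adds $\min\{s\dn^2,\dn\}$ to the worst-case squared error of the Lasso. With an arbitrary bounded volatility it adds $\dn$, and this loss is unavoidable for every estimator.

Theorem \ref{lower}(a) concerns the estimator \eqref{lasso}. It does not restrict procedures that exploit the known form of the noise. We also do not claim that $T_1$ is optimal. Compared with \cite{APP}, it has $\sigma^2=O(d)$ in place of $d^2$ and involves no Lipschitz constants of products, but it is quadratic in $s$ where theirs is linear. Finally, the volatility constructed for Theorem \ref{lower}(b) is synchronized with the grid. Volatilities that are functions of the state alone are a natural next case.

\section{Proof of main results}\label{s:proofs}
Replacing $\epsilon$ by $\epsilon/C$ changes $\zeta$ and $d_*$ by bounded factors. We may therefore intersect a bounded number of statements that hold at level $\epsilon$.

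A random vector $\xi\in\R^d$ is \emph{$v$-sub-Gaussian} if $\E e^{\langle a,\xi\rangle}\le e^{v|a|^2/2}$ for all $a\in\R^d$. This holds for $\int H\,dW$ when $\int\|H_t\|_{\rm op}^2dt\le v$. Integrating in $a$ against $\mathcal N(0,\mathrm{Id}/(2v))$ gives $\E e^{|\xi|^2/(4v)}\le2^{d/2}$, and so
\begin{equation}\label{mom}
\|\xi\|_{L^q}\le C\sqrt{v(d+q)},\qquad q\ge2 .
\end{equation}
Minkowski's inequality carries this bound over to averages and root mean squares. For $q=2+\ln(1/\epsilon)$, a variable exceeds $e$ times its $L^q$ norm with probability at most $\epsilon$. We call this chain of steps the \emph{moment argument}.

\subsection{Proof of the oracle inequality}
\begin{proof}[Proof of Theorem \ref{oracle}]
We first extend the design condition beyond the cone by Maurey's sampling argument, as in \cite{Oli}. Given $u\ne0$, let $\tilde u$ be the mean of $s$ independent vectors, each equal to $\|u\|_1\operatorname{sign}(u_j)e_j$ with probability $|u_j|/\|u\|_1$. Then $\tilde u\in\mathcal C_s$ and its mean is $u$. Taking expectations over this sampling in $k^2\|\tilde u\|_2^2\le\|\Phi\tilde u\|_n^2$ gives
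\begin{equation}\label{transfer}
k^2\|u\|_2^2\le\|\Phi u\|_n^2+\sigma^2\|u\|_1^2/s .
\end{equation}
Consequently $\sqrt m\|u\|_2\le\|u\|_1+\sqrt s\|\Phi u\|_n/\sigma$, the case $m=1$ being trivial. With $N=G-A$, we obtain
\begin{equation}\label{noise}
|N(\Phi u)|\le\frac\lambda8\Big(\|u\|_1+\frac{\sqrt s}\sigma\|\Phi u\|_n\Big)\quad\text{for all }u.
\end{equation}

Since $\Delta X_i+\dn b_0(X_{t_{i-1}})=\Delta W_i-D_i$, the objective in \eqref{lasso} is, up to a constant,
\begin{equation}\label{objective}
F(\theta)=\|b_\theta-b_0\|_n^2+2N(\Phi\theta)+\lambda\|\theta\|_1 .
\end{equation}
The function $F(\theta)-\|\Phi(\theta-\hth)\|_n^2$ is convex and has the same directional derivatives as $F$ at $\hth$. It is therefore also minimized over $\Theta$ at $\hth$.

Let $\theta\in\Theta$ have support $S$ with $|S|\le s$. Put $u=\hth-\theta$ and $y=\|\Phi u\|_n$, so that $F(\hth)+y^2\le F(\theta)$. Using \eqref{noise} and $\|\theta\|_1-\|\hth\|_1\le2\|u_S\|_1-\|u\|_1$, we get
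\begin{equation}\label{basic}
\|b_{\hth}-b_0\|_n^2+y^2+\frac\lambda4\|u\|_1\le\|b_\theta-b_0\|_n^2+\frac{\lambda\sqrt s}{4\sigma}y+\Big[2\lambda\|u_S\|_1-\frac\lambda2\|u\|_1\Big].
\end{equation}
The bracket is negative if $u\notin\mathcal C_s$, and it is at most $2\lambda\sqrt s\,y/k$ if $u\in\mathcal C_s$. The last two terms thus sum to at most $ay$, where $a=9\lambda\sqrt s/(4k)$. The oracle inequality follows from $ay-y^2\le a^2/4\le2\lambda^2s/k^2$.

Now let $\theta=\theta_0$. Then $2y^2+\lambda\|u\|_1/4\le ay$, which gives $y\le a/2$ and $\|u\|_1\le a^2/(2\lambda)\le3\lambda s/k^2$. If $u\in\mathcal C_s$, then $\|u\|_2\le y/k\le2\lambda\sqrt s/k^2$. Otherwise \eqref{basic} gives $y\le\lambda\sqrt s/(8\sigma)$ and $\|u\|_1\le\sqrt s\,y/\sigma$. In that case \eqref{transfer} yields $k\|u\|_2\le\sqrt2\,y$, and the same bound follows.
\end{proof}

\subsection{Controlling the probabilities of the sets}
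This subsection proves Theorem \ref{prob} and Corollary \ref{ou}.

\subsubsection{The martingale set $\T$}
The quadratic variation of $G(\phi_j)$ is at most $\|\phi_j\|_n^2/T$, with or without the volatility $\Sigma$. Proposition \ref{mart} with $a=1$ shows that $\T$ holds at level $\epsilon$ when $\lambda\ge\lambda_1$.

\subsubsection{The approximation set $\T'$}
For $t\in[t_{i-1},t_i]$ we have
\[
|X_t-X_{t_{i-1}}|\le\int_{t_{i-1}}^{t_i}|b_0(X_r)|\,dr+|W_t-W_{t_{i-1}}| .
\]
The last increment is $\dn$-sub-Gaussian, and it remains so when $W$ is replaced by $\int\Sigma\,dW$. By the moment argument, at level $\epsilon$,
\begin{equation}\label{incr}
\frac1T\sum_{i=1}^n\int_{t_{i-1}}^{t_i}|X_t-X_{t_{i-1}}|^2dt\le Cd_*\dn,\qquad\frac1T\sum_{i=1}^n|\Delta X_i|^2\le Cd_* .
\end{equation}
The first bound and the Cauchy--Schwarz inequality give $|A(f)|\le CL\sqrt{d_*\dn}\,\|f\|_n$ for every $f$. Hence $\T'$ holds at level $\epsilon$ when $\lambda\ge\lambda_{2,2}$. This proves (ii), and it proves (i) when $\lambda_2=\lambda_{2,2}$.

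The second bound in \eqref{incr} gives $\|\Phi u\|_Q\le CK\sqrt{d_*}\|u\|_1$. Inserting this in Proposition \ref{disc} and using $L\dn\le1$, we obtain, at level $\epsilon$,
\[
|A(\Phi u)|\le\frac C{C_0}(\lambda_1+\lambda_{2,1})\|u\|_*\quad\text{for all }u.
\]
For large $C_0$ this completes the proof of (i).

\subsubsection{The sets $\T''$ and $\Omega_0$}
Let $\widehat I=n^{-1}\sum_{i=0}^{n-1}(\Phi^\star\Phi)(X_{t_i})$ and $z=(K/M)\sqrt{\ln(2p/\epsilon)/T}$. The functions $h=|\phi_j\pm\phi_{j'}|$ are $2K$-Lipschitz and satisfy $\mu(h^2)\le\sigma^2$. Moreover $2K/\sqrt M\le\sigma$. By Proposition \ref{gram}, polarization and a union bound, with probability at least $1-\epsilon/3$,
\[
\max_{j,j'}|\widehat I_{jj'}-I_{jj'}|\le C(\sigma z+z^2)\le\frac l{32s}.
\]
The last step uses $T\ge T_1$ and $l\le I_{11}\le\sigma^2/4$. On $\mathcal C_s$ we have $\|u\|_1^2\le16s\|u\|_2^2$, so $u^\star\widehat Iu\ge l\|u\|_2^2/2$. This is $\T''$.

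On the same event $\widehat I_{jj}\le\sigma^2/2$ for all $j$. By stationarity, the sample $X_{t_1},\dots,X_{t_n}$ satisfies this bound with the same probability. Together they give the first condition in $\Omega_0$.

Stationarity also gives $\mu(b_0)=0$. Assumption \ref{A2} implies the Poincar\'e inequality and Herbst's bound \cite[Ch.~5]{BGL}: for $\kappa$-Lipschitz $h$,
\begin{equation}\label{herbst}
\operatorname{Var}_\mu(h)\le\frac{\kappa^2}{2M},\qquad\mu\big(e^{t(h-\mu(h))}\big)\le e^{t^2\kappa^2/(4M)}\quad(t\in\R).
\end{equation}
Apply the first bound to the coordinates of $b_0$ and the second to $|b_0|$. This gives $\|b_0\|_{L^q(\mu)}\le CL\sqrt{(d+q)/M}$. The moment argument then yields the second condition in $\Omega_0$ with probability at least $1-\epsilon/3$. This proves (iii). \qed

\subsubsection{The OU model}
Let $C_T=n^{-1}\sum_{i=0}^{n-1}X_{t_i}X_{t_i}^\star$. As $\mathfrak m\dn\le1$, Proposition 3.3 of \cite{APP} gives, for unit vectors $v$ and $x>0$,
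\[
\P\big(|v^\star(C_T-C_\infty)v|>x\big)\le2\exp\Big(-\frac{\mathfrak mTx^2}{16\,\mathfrak p_0\mathfrak l_{\max}(x+\mathfrak l_{\max})}\Big).
\]
Take $x=\mathfrak l_{\min}/4$ and a $1/4$-net of the sphere with at most $9^d$ points. For $T\ge C'd$, with probability at least $1-\epsilon/2$, we get $\|C_T-C_\infty\|_{\rm op}\le\mathfrak l_{\min}/2$ both for the sample and for its shift by one step. Then $\Omega_0\cap\T''$ holds with $k^2=\mathfrak l_{\min}/2$, $\sigma^2=3\mathfrak l_{\max}$ and $B=\infty$. The value of $B$ plays no role in Theorem \ref{oracle} or Proposition \ref{mart}.

As in \cite{DJ}, we use the explicit solution. It gives
\[
D_i=\int_{t_{i-1}}^{t_i}\big(\mathrm{Id}-e^{-(t_i-t)A_0}\big)dW_t-\big(e^{-\dn A_0}-\mathrm{Id}+\dn A_0\big)X_{t_{i-1}} .
\]
The two matrices have operator norms at most $2$ and $L^2\dn^2$, and $\operatorname{tr}C_T\le d\sigma^2$ on $\Omega_0$. By Proposition \ref{mart}, at level $\epsilon$,
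\[
|A(\Phi u)|\le2\zeta\|u\|_*+L^2\dn\sigma\sqrt d\,\|\Phi u\|_n\quad\text{for all }u.
\]
So $\T\cap\T'$ holds at level $\epsilon/2$ when $\lambda\ge C\zeta+CL^2\sigma^2\dn\sqrt{d/s}$. Since $m\ge s\,\mathfrak l_{\min}/(6\mathfrak l_{\max})$, Corollary \ref{ou} follows from Theorem \ref{oracle}. \qed

\subsection{Proof of the lower bounds}
Let $d_0=\lfloor d/3\rfloor$, and split the coordinates into three blocks of sizes $d_0$, $d_0$ and $d-2d_0$. Choose unit vectors $\psi_1,\dots,\psi_p$ in the third block as follows. The first $s$ are distinct coordinate vectors and are orthogonal to all the others. The matrix $\Psi=(\psi_1,\dots,\psi_p)$ satisfies
\[
\tfrac12\|u\|_2^2\le|\Psi u|^2\le\tfrac32\|u\|_2^2\quad\text{for all $64s$-sparse }u.
\]
As $s\ln(ep/s)\le cd$, a normalized random sign matrix provides the last $p-s$ columns \cite{BDDW}. The argument for \eqref{transfer}, with $64s$ draws, gives $\frac12\|u\|_2^2\le|\Psi u|^2+\|u\|_1^2/(64s)$. Hence $|\Psi u|^2\ge\|u\|_2^2/4$ on $\mathcal C_s$.

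We give one construction for each term of $\mathfrak r$ and $\mathfrak r'$. Theorem \ref{lower} follows by using the construction for the dominant term.

\subsubsection{The stochastic term}\label{ss:fano}
Take the stationary model with $b_\theta(x)=x+2\sqrt l\,\Psi\theta$, which is regular. Its marginal law is $\mathcal N(-2\sqrt l\,\Psi\theta,\mathrm{Id}/2)$. By Girsanov's theorem, the Kullback--Leibler divergence between the laws of the whole path under two $s$-sparse parameters is
\[
4l\,(1+T/2)\,|\Psi(\theta-\theta')|^2\le9lT\|\theta-\theta'\|_2^2 .
\]
There are at least $\max\{4,e^{s\ln(ep/s)/C}\}$ $s$-sparse vectors in $\{0,1\}^p$ with mutual Hamming distances at least $s/2$ \cite[Lemma 4.10]{Mas}. Multiply them by a small multiple of $\sqrt{\ln(ep/s)/(lT)}$. By Fano's method \cite[Theorem 2.5]{Tsy}, every estimator has, under one of these parameters, squared error at least $s\ln(ep/s)/(ClT)$ with probability at least $1/C$.

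\subsubsection{The sampling term for the Lasso}
We let many functions $\phi_j$ share a small oscillating component that is also present in $b_0$. Let $\omega_0\ge1$ be a large absolute constant, and let $c_0$ be a small one, chosen after $\omega_0$. Let $s'$ be the largest even integer not exceeding $\min\{s,c_0l/(d\dn)\}$. For $c\le c_0/2$ we have $s'\ge2$, and $s'd^2\dn^2/l^2$ has the order of the sampling term in $\mathfrak r$. We may assume that
\begin{equation}\label{snr}
s'd^2\dn^2T\ge C_1l
\end{equation}
for a large absolute constant $C_1$, since otherwise Section \ref{ss:fano} already proves (a).

Put $\omega=\omega_0\sqrt{s'd/l}$, $h(y)=\sin(\omega y)/\omega$ and $\beta(y)=2y+h(y)$, so that $1\le\beta'\le3$. Let $X$ be stationary with drift $b_0(x)=(\beta(x^i))_{i\le d}$. Its coordinates are independent reversible diffusions. Define
\[
\chi_i(x)=\frac{\sin(\omega x^i)\,e_i+\cos(\omega x^i)\,e_{d_0+i}}\omega,\qquad\chi=\sum_{i\le d_0}\chi_i,\qquad\phi_j=2\sqrt l\,\psi_j+\mathbf 1_{\{j\le s'\}}\chi .
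\]
Let the first $s'$ entries of $\theta_0$ alternate between $1$ and $-1$, and let the others vanish. Set $\phi_0=b_0-\Phi\theta_0$. The field $\chi$ is $1$-Lipschitz, $|\chi|^2=d_0/\omega^2\le l/s'$, and
\[
|\Phi u|^2=4l|\Psi u|^2+|\chi|^2\Big(\sum_{j\le s'}u_j\Big)^2 .
\]
Also $\mu(|b_0|^2)\le9d/2$ by \eqref{herbst}. The model is therefore regular.

\emph{Eliminating $\lambda$.} Let $u=\hth-\theta_0$ and $f=\sum_{j\le s'}\phi_j$. If $|u_j|\ge1$ for some $j\le s'$, then $\|u\|_2^2\ge1\ge d\dn/l$ and there is nothing to prove. Otherwise the first $s'$ entries of $\hth$ have the signs of $\theta_0$, and these signs sum to zero. The derivative of the penalty in the direction $e_1+\dots+e_{s'}$ then vanishes. Differentiating \eqref{objective} in that direction gives $(4l+s'|\chi|^2)\sum_{j\le s'}u_j=-N(f)$. Whatever the value of $\lambda$, we thus have
\begin{equation}\label{kkt}
\|u\|_2\ge\frac{|N(f)|}{5l\sqrt{s'}} .
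\end{equation}

\emph{The mean of $N(f)$.} Let $\mathcal L=\frac12\partial^2-\beta\partial$, $P_t$ and $\nu$ be the generator, semigroup and invariant law of one coordinate. Put $\varphi(t)=\nu(hP_t\beta)$. By reversibility,
\[
-\varphi'(0)=\tfrac12\nu(h'\beta')=\tfrac12\nu\big(2\cos(\omega\,\cdot)+\cos^2(\omega\,\cdot)\big),\qquad
|\varphi''(t)|=|\nu(\mathcal Lh\,P_t\mathcal L\beta)|\le C\omega^2 .
\]
The density of $\nu$ is proportional to $\exp(-2y^2+2\cos(\omega y)/\omega^2)$. As $\omega\to\infty$, it converges in $L^1$ to that of $\mathcal N(0,1/4)$. By the Riemann--Lebesgue lemma $-\varphi'(0)\to1/4$, so $-\varphi'(0)\ge1/5$ for large $\omega_0$. Since $\omega^2\dn\le\omega_0^2c_0$, a small $c_0$ ensures $\varphi(0)-\varphi(t)\ge t/6$ on $[0,\dn]$.

We have $\E G(f)=0$. By independence and stationarity, the second and third blocks contribute nothing to $\E A(f)$. Therefore
\[
\E N(f)=\frac{s'd_0}{\dn}\int_0^{\dn}(\varphi(0)-\varphi(t))\,dt\ge\frac{s'd_0\dn}{12}.
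\]

\emph{The variance of $N(f)$.} The variables $N(\chi_i)$, $i\le d_0$, and $N(\psi_j)$, $j\le s'$, depend on disjoint sets of at most two coordinates. They are therefore independent. Let $g$ be one of these fields, and let $a$ be its constant length. Then $\operatorname{Var}G(g)=a^2/T$. Moreover $A(g)=n^{-1}\sum_i\xi_i$, where $\xi_i=\langle g(X_{t_{i-1}}),D_i\rangle/\dn$ satisfies $\E\xi_i^2\le Ca^2$.

Since $\beta'\ge1$, the spectral gap of $X$ is at least one \cite[Ch.~4]{BGL}. The Markov property gives $|\operatorname{Cov}(\xi_i,\xi_{i'})|\le Ca^2e^{-(|i-i'|-1)\dn}$, and so $\operatorname{Var}A(g)\le Ca^2/T$. Altogether,
\[
\operatorname{Var}N(f)\le\frac CT\Big(\frac{s'^2d_0}{\omega^2}+ls'\Big)\le\frac{Cls'}T .
\]
By \eqref{snr} and Chebyshev's inequality, $N(f)\ge s'd_0\dn/24$ with probability at least $3/4$. On this event, \eqref{kkt} gives $\|u\|_2^2\ge s'd^2\dn^2/(Cl^2)$ for all $\lambda$ simultaneously. This proves (a).

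\subsubsection{The sampling term under unknown volatility}
We construct two parameters whose observations have exactly the same law. For $x\in\R$, put
\[
g_x(r)=e^{-r/2}\cos x+e^{-2r}\cos2x,\qquad\tau_{x,\eta}(r)=r+\eta\,r(1-r)g_x'(r),
\]
and $H(x,\eta)=\int_0^1g_x(\tau_{x,\eta}(r))\,dr$. Since $\cos x$ and $\cos2x$ have no common zero,
\[
\partial_\eta H(x,0)=\int_0^1r(1-r)g_x'(r)^2\,dr>0 .
\]
By periodicity and continuity, there are absolute constants $\eta_0,c_1\in(0,1]$ such that $\partial_\eta H\ge c_1/\eta_0$ and $|\tau_{x,\eta}'(r)-1|\le1/2$ for all $x\in\R$, $\eta\in[0,\eta_0]$ and $r\in[0,1]$. Hence, for $\iota\in\{0,1\}$, there is a continuous function $\eta_\iota:\R\to[0,\eta_0]$ with
\[
H(x,\eta_\iota(x))=H(x,0)+\iota c_1 .
\]

Let $w(y)=\frac16\sqrt{\dn}\,[\cos(2y/\sqrt{\dn})+\cos(4y/\sqrt{\dn})]$, which is $1$-Lipschitz. Define a pair $(y_t,z_t)$, started at zero, one sampling interval at a time. On $(t_{i-1},t_i]$, put $x=2y_{t_{i-1}}/\sqrt{\dn}$ and
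\[
dy_t=a_t\,dW^1_t,\qquad a_t=\tfrac12\sqrt{\tau_{x,\eta_\iota(x)}'\big((t-t_{i-1})/\dn\big)} .
\]
Given $\mathcal F_{t_{i-1}}$, the variable $2y_{t_{i-1}+r\dn}/\sqrt{\dn}$ has law $\mathcal N(x,\tau_{x,\eta_\iota(x)}(r))$. The Clark--Ocone formula therefore gives
\[
\int_{t_{i-1}}^{t_i}w(y_t)\,dt=\frac{\dn^{3/2}}6\big(H(x,0)+\iota c_1\big)+\int_{t_{i-1}}^{t_i}v_t\,dW^1_t,
\]
where $v_t=a_t\int_t^{t_i}\E[w'(y_r)\mid\mathcal F_t]\,dr$ satisfies $|v_t|\le\dn$. Set $\vartheta_\iota=-\iota c_1\sqrt{\dn}/6$ and
\[
dz_t=-(w(y_t)+\vartheta_\iota)\,dt+v_t\,dW^1_t+\tfrac12\,dW^2_t .
\]
Then
\[
z_{t_i}-z_{t_{i-1}}=-\tfrac16\dn^{3/2}H(x,0)+\tfrac12\Delta W^2_i .
\]
Conditionally on $\mathcal F_{t_{i-1}}$, the increment $y_{t_i}-y_{t_{i-1}}$ is $\mathcal N(0,\dn/4)$ and independent of $\Delta W_i^2$. So the law of the sampled pair does not depend on $\iota$. Since $a_t^2\in[1/8,3/8]$ and $\dn\le c\le1/10$, the volatility matrix has singular values in $[1/4,1]$.

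Place $d_0$ independent copies of $(y,z)$ in the first two blocks, and a standard Brownian motion in the third. Take
\[
\phi_0(x)=\sum_{i\le d_0}w(x^i)e_{d_0+i},\qquad\phi_1=2\sqrt{l/d_0}\sum_{i\le d_0}e_{d_0+i},\qquad\phi_j=2\sqrt l\,\psi_j\quad(j\ge2).
\]
The two parameters $\theta_0=\frac12\vartheta_\iota\sqrt{d_0/l}\,e_1$, $\iota\in\{0,1\}$, give regular models with identically distributed observations. Their squared distance is $c_1^2d_0\dn/(144l)$. Under one of them, any estimator errs by at least half the distance with probability at least $1/2$. This proves (b). \qed

\subsection{Proof of the concentration inequalities}
\begin{proof}[Proof of Proposition \ref{mart}]
Let $v=a\sigma/\sqrt T$, so that $v\le a\zeta$. The exponential martingale inequality gives $\P(\Omega_0,\,|Z_j|>t)\le2e^{-t^2/(2v^2)}$. Therefore
\[
\E\big[\mathbf 1_{\Omega_0}(|Z_j|-a\zeta)_+^2\big]\le\int_0^\infty4t\,e^{-(a^2\zeta^2+t^2)/(2v^2)}\,dt=\frac{v^2m\epsilon}p .
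\]
By Markov's inequality, $\sum_j(|Z_j|-a\zeta)_+^2\le mv^2$ at level $\epsilon$. On that event, $|\langle Z,u\rangle|\le a\zeta\|u\|_1+v\sqrt m\|u\|_2$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{disc}]
We condition on the starting point. If $X$ is stationary, we first extend it to $[-1/L,T]$ and condition on $X_{-1/L}$ instead. Let $\rho_t$ be the resulting density of $X_t$. It solves a Fokker--Planck equation with unit diffusion matrix and Lipschitz drift. By interior parabolic regularity and Harnack's inequality, $\rho$ is positive and $\rho,\nabla\rho$ are jointly continuous after the starting time \cite[Ch.~6 and 8]{BKRS}. Put $Y_t=\nabla\ln\rho_t(X_t)$.

\emph{Step 1: $Y_t$ is sub-Gaussian.} We use Wang's coupling by change of measure \cite{Wang}. Fix $t>0$. Let $\tau=\min\{t,1/L\}$, or $\tau=1/L$ in the stationary case. For $a\in\R^d$ and $\delta\in(0,1)$, put
\[
X_r^\delta=X_r+\delta a\,(r-t+\tau)_+/\tau,\qquad r\le t.
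\]
This process solves \eqref{model} with $dW_r$ replaced by $dW_r+h_r\,dr$, where
\[
h_r=\mathbf 1_{\{r>t-\tau\}}\big(\delta a/\tau+b_0(X_r^\delta)-b_0(X_r)\big),\qquad\int_{t-\tau}^t|h_r|^2dr\le\frac{4\delta^2|a|^2}\tau .
\]
Let $\mathcal E=\exp(-\int_{t-\tau}^t\langle h_r,dW_r\rangle-\frac12\int_{t-\tau}^t|h_r|^2dr)$. By Girsanov's theorem, $X_t+\delta a$ has density $\rho_t$ under $\mathcal E\cdot\P$. In other words, $\E[\mathcal E\mid X_t]=\rho_t(X_t+\delta a)/\rho_t(X_t)$. Jensen's inequality gives
\[
\E\Big[\Big(\frac{\rho_t(X_t+\delta a)}{\rho_t(X_t)}\Big)^{1/\delta}\Big]\le\E\big[\mathcal E^{1/\delta}\big]\le e^{2|a|^2/\tau}.
\]
Letting $\delta\to0$ and using Fatou's lemma, we see that $Y_t$ is $(4/\tau)$-sub-Gaussian. In particular $\E\int_0^T|Y_t|\,dt<\infty$.

We have $1/\tau\le L+1/t$, and $1/\tau=L$ in the stationary case. Moreover $\dn^{-1}\int_{t_{i-1}}^{t_i}t^{-1/2}dt\le2t_i^{-1/2}$ and $n^{-1}\sum_{i=1}^nt_i^{-1}\le\ln(en)/T$. The moment argument thus gives, at level $\epsilon$,
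\begin{equation}\label{score}
\frac1n\sum_{i=1}^n\Big(\frac1{\dn}\int_{t_{i-1}}^{t_i}|Y_t|\,dt\Big)^2\le C\varkappa d_* .
\end{equation}

\emph{Step 2: a forward--backward representation of $D_i$.} We apply the time reversal theorem of Haussmann and Pardoux \cite[Theorem 2.1]{HP}. It requires Lipschitz coefficients and local square integrability of $\rho$ and $\nabla\rho$ after the starting time, and both hold here. It states that $\bar X_r=X_{T-r}$, $0\le r<T$, is a diffusion in its own filtration, with
\[
d\bar X_r=\big(b_0(\bar X_r)+Y_{T-r}\big)\,dr+d\bar W_r
\]
for a Brownian motion $\bar W$. By Step 1, this equation extends to $r=T$.

Let $g$ be a mollification of $b_0$, with Jacobian $\nabla g$, and define $D_i^g$ as $D_i$ with $g$ in place of $b_0$. Integration by parts, once in each direction of time, gives
\[
D_i^g=\int_{t_{i-1}}^{t_i}(t_i-t)\,dg(X_t),\qquad-D_i^g=\int_{T-t_i}^{T-t_{i-1}}(t_i-T+r)\,dg(\bar X_r).
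\]
Expand both right-hand sides by It\^o's formula and subtract. The second-order terms coincide after the substitution $t=T-r$, so they cancel.

Now remove the mollification. Then $g\to b_0$ uniformly, $\|\nabla g\|_{\rm op}\le L$, and $\nabla g$ converges almost everywhere to the Jacobian $J$ of $b_0$. We take a Borel version of $J$ with $\|J\|_{\rm op}\le L$. Since $X_t$ has a density for $t>0$, It\^o's isometry and dominated convergence give
\begin{equation}\label{lz}
2D_i=U_i-\bar U_i-V_i,
\end{equation}
where
\begin{gather*}
U_i=\int_{t_{i-1}}^{t_i}(t_i-t)J(X_t)\,dW_t,\qquad
\bar U_i=\int_{T-t_i}^{T-t_{i-1}}(t_i-T+r)J(\bar X_r)\,d\bar W_r,\\
V_i=\int_{t_{i-1}}^{t_i}(t_i-t)J(X_t)\big(2b_0(X_t)+Y_t\big)\,dt .
\end{gather*}

\emph{Step 3: four terms.} Write $f_i=f(X_{t_i})$. By \eqref{lz}, $2A=A_1-A_2+A_3-A_4$, where
\begin{align*}
A_1(f)&=\frac1T\sum_{i=1}^n\langle f_{i-1},U_i\rangle,&A_2(f)&=\frac1T\sum_{i=1}^n\langle f_i,\bar U_i\rangle,\\
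A_3(f)&=\frac1T\sum_{i=1}^n\langle f_i-f_{i-1},\bar U_i\rangle,&A_4(f)&=\frac1T\sum_{i=1}^n\langle f_{i-1},V_i\rangle .
\end{align*}

The variable $A_1(\phi_j)$ is an It\^o integral with respect to $W$. Since $X_{t_i}=\bar X_{T-t_i}$, the variable $A_2(\phi_j)$ is an It\^o integral with respect to $\bar W$. On $\Omega_0$, both have quadratic variation at most
\[
\frac{L^2\dn^3}{T^2}\sum_{i=0}^n|\phi_j(X_{t_i})|^2\le\frac{L^2\dn^2\sigma^2}T .
\]
Proposition \ref{mart} with $a=L\dn$ bounds $|A_1(\Phi u)|$ and $|A_2(\Phi u)|$ by the first term of the claim.

Each $\bar U_i$ is $L^2\dn^3$-sub-Gaussian. By the moment argument, $T^{-1}\sum_i|\bar U_i|^2\le CL^2\dn^2d_*$ at level $\epsilon$. The Cauchy--Schwarz inequality then gives, for all $f$ simultaneously,
\[
|A_3(f)|\le CL\dn\sqrt{d_*}\,\|f\|_Q .
\]

Finally, $|V_i|\le L\dn\int_{t_{i-1}}^{t_i}(2|b_0(X_t)|+|Y_t|)\,dt$. By the Cauchy--Schwarz inequality, the definition of $\Omega_0$ and \eqref{score},
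\[
|A_4(f)|\le CL\dn\big(B+\sqrt{\varkappa d_*}\big)\|f\|_n
\]
for all $f$. All these bounds are uniform in the starting point, so we may integrate over it.
\end{proof}

\begin{proof}[Proof of Proposition \ref{gram}]
Let $P_t$ be the semigroup of $X$. By Gross's theorem, Assumption \ref{A2} implies $\|P_tg\|_{L^{q'}(\mu)}\le\|g\|_{L^q(\mu)}$ whenever $q'-1=e^{2Mt}(q-1)>0$. For diffusion generators this requires only that $\mu$ be invariant, not reversible \cite{Gross,Bak}.

We turn this into a decoupling inequality, as Guerra, Rosen and Simon did for the OU process \cite{GRS}. Take $q=1+e^{-M\dn}$ and $q'=1+e^{M\dn}$, and let $1/r=1/q-1/q'=\tanh(M\dn/2)$. For $\Gamma\ge0$, H\"older's inequality shows that $g\mapsto\Gamma P_{\dn}g$ has norm at most $\|\Gamma\|_{L^r(\mu)}$ on $L^q(\mu)$. By the Markov property,
\[
\E\prod_{i=0}^{n-1}\Gamma(X_{t_i})\le\|\Gamma\|_{L^r(\mu)}^n .
\]
Put $n_*=n/r$. Since $M\dn\le1$, we have $n_*\ge MT/3$. Choosing $\Gamma=e^{\eta g/n}$ gives
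\begin{equation}\label{dec}
\E\exp\Big(\frac\eta n\sum_{i=0}^{n-1}g(X_{t_i})\Big)\le\big(\mu(e^{\eta g/n_*})\big)^{n_*},\qquad\eta\in\R.
\end{equation}

Write $\bar h=h-\mu(h)$ and $\bar g=\bar h^2-\mu(\bar h^2)$, so that $h^2-\mu(h^2)=2\mu(h)\bar h+\bar g$. By \eqref{herbst}, $\bar h$ is $\kappa^2/(2M)$-sub-Gaussian under $\mu$. Its centered square therefore satisfies $\mu(e^{t\bar g})\le\exp(Ct^2\kappa^4/M^2)$ for $|t|\le M/(C\kappa^2)$. Apply \eqref{dec} and Chernoff's bound to $\pm\bar h$ and $\pm\bar g$. With probability at least $1-4e^{-x}$,
\[
\Big|\frac1n\sum_{i=0}^{n-1}\bar h(X_{t_i})\Big|\le\kappa\sqrt{\frac x{Mn_*}},\qquad
\Big|\frac1n\sum_{i=0}^{n-1}\bar g(X_{t_i})\Big|\le\frac{C\kappa^2}M\Big(\sqrt{\frac x{n_*}}+\frac x{n_*}\Big).
\]
The claim follows because $|\mu(h)|\le\sqrt{\mu(h^2)}$.
\end{proof}

\end{document}
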